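# For Fixed k ≥ 3, the AND of k Majorities Needs Θ(logᵏ n) Heads in a One-Layer Attention-Only Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-layer, attention-only transformer with a linear threshold readout computes the majority of $n$ bits with a single head. We show that, for every fixed $k\ge3$, the AND of $k$ majorities on disjoint $n$-bit blocks has head complexity $\Theta(\log^k n)$. For $k=2$ we determine it up to a factor $O((\log\log n)^2)$. The previous lower bound, given by threshold degree, is $\Theta(\log n)$ for every fixed $k\ge2$. Our lower bounds allow unrestricted width, precision and positional embeddings. For other fixed ways of combining majorities, we bound the exponent of $\log n$ by fractional vertex cover numbers, and determine it when the combining function is quadratic over $\mathbb F_2$. The proof first removes positional information within each block without adding heads, at a polynomial loss in block length. It then shows that the numbers of roots needed in different coordinates multiply.

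**Keywords:** attention, expressivity, head complexity, intersections of halfspaces.

## 1 Introduction

A feature that is easy to read from an attention layer need not be easy to combine with other features. Viswanathan et al. [17] give a setting in which this cost can be measured. They define the head complexity $H^*(f)$ as the least number of heads with which one attention layer and a linear threshold readout represent $f$. They prove that $H^*(f)$ is at least the threshold degree $\deg_\pm(f)$, that equality holds for symmetric functions, and that one ten-bit function has $\deg_\pm(f)=2<3\le H^*(f)$.

Their problem statement also asks about intersections of threshold functions. Intersections of majorities lie one step beyond their symmetric characterization, since they depend on a few Hamming weights instead of one.

**Related work.** The threshold degree of the intersection of two majorities was studied by Minsky and Papert [9] and by O'Donnell and Servedio [12]. Beigel, Reingold and Spielman [3] proved an $O(\log n)$ upper bound for any fixed number of majorities, and Sherstov [16] proved a matching lower bound. With [17], this shows that $\Omega(\log n)$ heads are necessary. We know of no better earlier bound.

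The head lower bounds for parity and symmetric functions in [6, 7, 15] use degree, which cannot give more here. The counting bound of Rajaraman et al. [15] concerns almost all functions and identifies none. Appendix B describes the sources of our techniques. Our question is:

> Each of $k$ majorities needs one head. How many heads does their conjunction need?

## 2 Results

**Setup.** We use the model of [17]. Position $j$ carries $\mathbf u_j=\mathbf e_{x_j}+\mathbf p_j$, and a final query position carries a fixed vector. After the projections and readout are folded into vectors $\mathbf k_h,\mathbf v_h$, the model thresholds

$$c+\sum_{h=1}^H\frac{\sum_j e^{\langle\mathbf k_h,\mathbf u_j\rangle}\langle\mathbf v_h,\mathbf u_j\rangle}{\sum_j e^{\langle\mathbf k_h,\mathbf u_j\rangle}}$$

at zero. Dimensions and real parameters are unrestricted. Boolean functions take values $\pm1$, with $+1$ meaning true. By adjusting $c$, we may assume that the displayed quantity is nonzero on every input.

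**Definition 1 (Score).** An *$H$-term score* on a box is a function $S=c+\sum_{h=1}^H N_h/D_h$, where all $N_h,D_h$ are affine and each $D_h$ is positive on the box.

We need two consequences of the normal form in [17, Theorem 1].

- Every $H$-head model on $N$ bits computes the sign of an $H$-term score on $[0,1]^N$.
- Every such score whose denominators have strictly positive slopes is realized by $H$ heads.

The first statement also holds when each token–position pair has its own embedding [15, Section 2.3]. Hence so do all our lower bounds.

Let $\mathrm{MAJ}_n(x)=+1$ exactly when $|x|>n/2$. For $g:\{\pm1\}^k\to\{\pm1\}$, write

$$(g\circ\mathrm{MAJ}_n)(x^1,\dots,x^k)=g\bigl(\mathrm{MAJ}_n(x^1),\dots,\mathrm{MAJ}_n(x^k)\bigr).$$

Throughout, $k$ is fixed and implicit constants may depend on it.

### 2.1 Head Complexity of Composed Majorities

**Theorem 1 (Intersections of majorities).** *For every fixed $k\ge3$,*

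$$H^*(\mathrm{AND}_k\circ\mathrm{MAJ}_n)=\Theta(\log^k n).$$

*For $k=2$, the head complexity is $\Omega((\log n/\log\log n)^2)$ and $O(\log^2n)$.*

This is a special case of a result about how the inputs of $g$ interact.

**Definition 2 (Interaction graph).** For $\sigma\in\{\pm1\}^k$, the graph $\Gamma_\sigma(g)$ on $[k]$ has an edge $ij$ when

$$g(\sigma)\,g(\sigma^i)\,g(\sigma^j)\,g(\sigma^{ij})=-1,$$

where superscripts indicate flipped coordinates. Let $\Gamma(g)$ be the union of these graphs.

The fractional vertex cover number $\tau^*(\Gamma)$ is the minimum of $\sum_i w_i$ over $w\ge0$ with $w_i+w_j\ge1$ on every edge. Call a graph *expanding* if every nonempty independent set $I$ has more than $|I|$ neighbors.

**Theorem 2 (General combining functions).** *Fix $g:\{\pm1\}^k\to\{\pm1\}$.*

*(a) $H^*(g\circ\mathrm{MAJ}_n)=O\bigl((\log n)^{2\tau^*(\Gamma(g))}\bigr)$.*

*(b) If $\Gamma_\sigma(g)$ has an edge, then $H^*(g\circ\mathrm{MAJ}_n)=\Omega\bigl((\log n/\log\log n)^{2\tau^*(\Gamma_\sigma(g))}\bigr)$.*

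*(c) If some $\Gamma_\sigma(g)$ is expanding, then $H^*(g\circ\mathrm{MAJ}_n)=\Theta(\log^kn)$.*

The interaction graph of $\mathrm{AND}_k$ at the all-true input is complete, and it is expanding for $k\ge3$. Theorem 1 follows.

**Corollary 1 (Two further families).** *For fixed odd $k\ge3$, $H^*(\mathrm{MAJ}_k\circ\mathrm{MAJ}_n)=\Theta(\log^kn)$. If $g$ is a fixed quadratic polynomial over $\mathbb F_2$ whose quadratic monomials form a graph $\Gamma$ with at least one edge, then*

$$H^*(g\circ\mathrm{MAJ}_n)=(\log n)^{2\tau^*(\Gamma)+o(1)}.$$

For the first claim, take $\sigma$ with $(k+1)/2$ true inputs. Every pair containing a true input is an edge, so the graph is expanding. For the second, $\Gamma_\sigma(g)=\Gamma$ for every $\sigma$.

**Upper bound.** We adapt the construction of [3] to obtain a sign-representing polynomial in the block weights, with degrees $d_i$ set by a fractional vertex cover. Such a polynomial costs at most $\prod_i(d_i+1)$ heads. Appendix C.1 gives the construction.

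### 2.2 Removing Positional Information

Averaging over permutations does not increase the degree of a polynomial, but it can increase the number of terms in a score. The following theorem replaces that step.

**Theorem 3 (Symmetrization without extra terms).** *For every $k$ there is a constant $C_k$ with the following property. Suppose an $H$-term score on $[0,1]^{kn}$ has sign $\Phi(|x^1|,\dots,|x^k|)\in\{\pm1\}$ on Boolean inputs. Let $H,m\ge1$, and let $t\in\mathbb Z^k$ satisfy $\min(t_i,n-t_i)\ge(2Hm)^{C_k}$ for all $i$. Then some $H$-term score on $[0,m]^k$ has sign $\Phi(t+s)$ at every $s\in\{0,\dots,m\}^k$.*

The proof fixes most input bits so that replacing the free bits of each block by their average does not change the sign. Appendix C.2 gives the argument.

### 2.3 Why the Costs Multiply

Theorem 3 reduces the lower bound to a statement in $k$ real variables.

**Theorem 4 (Orthant sign patterns).** *Fix $g$ and $\sigma$ such that $\Gamma_\sigma(g)$ has an edge. Suppose an $H$-term score on $[-1,1]^k$ has sign $g(\operatorname{sgn}z)$ outside a set of volume at most $e^{-4kL}$. Then, as $L\to\infty$,*

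$$H=\Omega\bigl((L/\log L)^{2\tau^*(\Gamma_\sigma(g))}\bigr).$$

*If $\Gamma_\sigma(g)$ is expanding, then $H=\Omega(L^k)$.*

Averaging the score over a simplex leads to a rational function $F$ with the same signs at most scales. The Taylor coefficients of $F$ satisfy a linear recurrence on every box of more than $2H$ exponents.

At a point $z$, let $\nu_i$ count the roots of $F$ in the $i$th variable with modulus below $|z_i|$. For typical $z$, the recurrences force $\prod_i(\nu_i+1)=O(H)$. On the other hand, each edge $ij$ forces $(\nu_i+1)(\nu_j+1)$ to be at least about $L^2$. The normalized logarithms of the root counts therefore form a fractional vertex cover. Appendices C.3–C.7 give the proof.

## 3 Discussion

### 3.1 Significance of result

For functions of one Hamming weight, head complexity equals threshold degree. For functions of $k\ge3$ Hamming weights, Theorem 1 shows that it can grow as the $k$th power of threshold degree, even for a conjunction of one-head functions. From three majorities on, each further majority multiplies the head count by $\Theta(\log n)$. Width, precision and positional information cannot avoid this cost.

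### 3.2 Limitations

We do not remove the $(\log\log n)^2$ gap for two majorities. For general $g$, the exponents in Theorem 2(a) and (b) can differ. Theorem 3 needs $H$ to be at most a small power of $n$, so it does not yield superlinear lower bounds. All results concern fixed $k$, one layer and a linear readout. The proofs have not been machine-checked.

## A References

1. J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica* 14, 1994.
2. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
3. R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.* 50, 1995.
4. B. C. Carlson. *Special Functions of Applied Mathematics*. Academic Press, 1977.
5. W. K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.* 17, 1974.
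6. D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.
7. D. Hsu, M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
8. D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* 23, 2014.
9. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
10. G. L. Nemhauser, L. E. Trotter. Properties of vertex packing and independence system polyhedra. *Math. Programming* 6, 1974.
11. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
12. R. O'Donnell, R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica* 30, 2010.
13. OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.
14. M. Passare, H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Math. J.* 121, 2004.
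15. R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
16. A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.* 42, 2013. arXiv:0910.1862.
17. K. Viswanathan, P. Dimitrov, S. Rocca, S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.
18. D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.

## B Relation to Earlier Work

**The upper bound.** The polynomial in Appendix C.1 uses Newman's approximation [11] in the manner of [3]. We add the choice of unequal degrees and the conversion to heads.

**Symmetrization.** Lemma 1 also follows from the recent proof of the asymptotic Gotsman–Linial conjecture [13]. We include a short direct proof by a dimension count of the kind used in [1]. Comparing a polynomial with its derivatives at a random point is central to Kane's work [8]. The maximum-volume selection is that of barycentric spanners [2], and Hsu and Xu [7] use a related volume argument for a different attention problem.

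**The real-variable bound.** Simplex averages that turn reciprocals of linear forms into products are classical [4]. The recurrence in Lemma 6 is the usual apolarity argument for sums of powers. Lemma 4 is an elementary estimate of Wiman–Valiron type [5]. Lemma 7 was suggested by the area bound for plane amoebas [14], although its proof does not use that bound.

## C Proofs of the Main Results

### C.1 Upper Bound

We prove Theorem 2(a). Put $s_i=2|x^i|-2\lfloor n/2\rfloor-1$. Then $1\le|s_i|\le n+1$ and $\operatorname{sgn}s_i=\mathrm{MAJ}_n(x^i)$. With $J=\lceil\log_2(n+1)\rceil$, define

$$R(s)=\prod_{j=0}^J(s+2^j)^2.$$

For $1\le s\le n+1$ we have $0\le R(-s)\le R(s)/9$, by considering the factor with $2^j\le s<2^{j+1}$.

There is an optimal fractional vertex cover $w$ of $\Gamma(g)$ with values in $\{0,\frac12,1\}$ [10]. Let $V_0,V_{1/2},V_1$ be its level sets. All neighbors of $V_0$ lie in $V_1$. Hence the set $I(b)=\{i\in V_0:g(b^i)=-g(b)\}$ depends only on the coordinates of $b$ in $V_1$. Set $e_i=k$ on $V_{1/2}$ and $e_i=k(J+1)$ on $V_1$, and let

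$$P(s)=\sum_{\substack{b\in\{\pm1\}^k\\ b_i=1\text{ on }V_0}}g(b)\prod_{i\in I(b)}s_i\prod_{i\notin V_0}R(b_is_i)^{e_i}.$$

The term in which $b$ agrees with $\operatorname{sgn}s$ outside $V_0$ has sign $g(\operatorname{sgn}s)$. Relative to it, any other term has magnitude at most $9^{-k}$ if $b$ is correct on $V_1$, and at most $2^{Jk}9^{-k(J+1)}\le9^{-k}$ otherwise. There are at most $2^k$ terms, so $P$ sign-represents $g\circ\mathrm{MAJ}_n$. Its degree in $s_i$ is $d_i=O((\log n)^{2w_i})$.

Now consider the functions $1/(1+\varepsilon\langle a,s\rangle)$ for $a\in\prod_i\{1,\dots,d_i+1\}$. For small $\varepsilon>0$, their denominators are positive and have strictly positive slopes in the input bits. For $\alpha\le d$, their mixed forward difference of order $\alpha$ at $a=(1,\dots,1)$ is

$$(-\varepsilon)^{|\alpha|}\bigl(|\alpha|!\,s^\alpha+O(\varepsilon)\bigr),$$

with $n$ fixed and $\varepsilon\to0$. Thus, for small $\varepsilon$, a linear combination of them has the sign of $P$ on every input. It uses $\prod_i(d_i+1)=O((\log n)^{2\tau^*(\Gamma(g))})$ heads. ∎

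Since $2\tau^*\le k$, this also proves the upper bound in Theorem 2(c).

### C.2 Symmetrization Without Extra Terms

**Lemma 1 (Directions of polynomial maps).** *Let $\mathbf u$ be a polynomial map of degree at most $H$ from $\{0,1\}^N$ to a Euclidean space. Let $\theta_e(y)$ be the angle between the lines spanned by $\mathbf u(y)$ and $\mathbf u(y^e)$, where $y^e$ is $y$ with bit $e$ flipped. Take the angle to be $\pi/2$ if exactly one vector vanishes, and $0$ if both do. For uniform $y$ and an absolute constant $C$,*

$$\sum_{e=1}^N\mathbb E\sin^2\theta_e(y)\le CH\sqrt N.$$

*Proof.* By appending a constant coordinate and letting it tend to zero, we may assume that $\mathbf u$ never vanishes. Let $V_j$ be the space of functions of degree at most $j$ on the cube, with $V_j=0$ for $j<0$. Fix $j=\lfloor(N-1)/2\rfloor$, and let $\Pi$ be the orthogonal projection onto $V_j$. For adjacent $y,y'$, the Fourier expansion gives

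$$\Pi(y,y')=2^{-N}\sum_{t\le j}\left[\binom{N-1}{t}-\binom{N-1}{t-1}\right]=2^{-N}\binom{N-1}{j}=\Omega(N^{-1/2}).$$

Let $\Pi$ act coordinatewise on vector-valued functions. Let $U$ act at each $y$ by the projection $U_y$ onto the line spanned by $\mathbf u(y)$.

If $\mathbf f$ has degree at most $j$, then $\langle\mathbf u,\mathbf f\rangle\in V_{j+H}$. If this inner product lies in the subspace $\|\mathbf u\|^2V_{j-H}$, then $U\mathbf f$ has degree at most $j$. Therefore

$$\operatorname{rank}\bigl((1-\Pi)U\Pi\bigr)\le\dim V_{j+H}-\dim V_{j-H}=O(H2^N/\sqrt N).$$

This operator has norm at most one, so

$$\sum_{y,y'}\Pi(y,y')^2\|U_y-U_{y'}\|_F^2=\|U\Pi-\Pi U\|_F^2=2\|(1-\Pi)U\Pi\|_F^2=O(H2^N/\sqrt N).$$

Keep only adjacent pairs, and use $\|U_y-U_{y^e}\|_F^2=2\sin^2\theta_e(y)$. ∎

A list of vectors $\mathcal B$ *dominates* $v$ if $v=\sum_{e\in\mathcal B}\lambda_ee$ with all $|\lambda_e|\le1$.

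**Lemma 2 (Flatness at a random point).** *Let $H,r\ge1$ and $0<\varepsilon\le\frac12$. There is $M\le(2Hr/\varepsilon)^{O(1)}$ for which the following holds. Let $\mathcal B_1,\dots,\mathcal B_M$ be lists of at most $r$ vectors in $\mathbb R^r$, each dominating all vectors in the earlier lists. Let $Z=\sum_e y_ee$, summed over all entries of all lists, with independent uniform bits $y_e$. For every polynomial $q$ of degree at most $H$, with probability at least $1-\varepsilon$,*

$$|\partial_v^tq(Z)|\le\varepsilon^t|q(Z)|$$

*for all $t\ge1$ and all $v$ dominated by every list.*

*Proof.* Let $K_i$ be the set of vectors dominated by every $\mathcal B_j$ with $j\ge i$. These sets increase with $i$, and $\pm\mathcal B_i\subseteq K_i$. For $0\le d\le H$, put

$$\Delta=\frac{\varepsilon}{18Hr^2},\qquad\delta=\frac{\Delta}{2r},\qquad\delta_d=\delta\Bigl(1+\frac dH\Bigr).$$

Call a vector-valued polynomial $\mathbf q$ *$(i,d)$-flat* at $z$ if, for all $v\in K_i$ and $t\ge1$,

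$$\|\partial_v\mathbf q(z)\|\le\delta_d\|\mathbf q(z)\|,\qquad\|\partial_v^t\mathbf q(z)\|\le\Delta^t\|\mathbf q(z)\|.\tag{1}$$

Write $\mathbf q_i=(\partial_e\mathbf q)_{e\in\mathcal B_i}$, with the Euclidean norm.

**Claim.** *Let $i<j$ and $1\le d\le H$. Suppose $\mathbf q_i$ and $\mathbf q_j$ are $(j,d-1)$-flat at $Z$. Suppose also that $\sin\theta_e\le\delta^4$ for the map $\mathbf u=(\mathbf q,\mathbf q_i)$ and every $e\in\mathcal B_j$. Then $\mathbf q$ is $(i,d)$-flat at $Z$.*

Functions without an argument are evaluated at $Z$. Put $a=\|\mathbf q\|$, $b=\|\mathbf q_i\|$ and $b'=\|\mathbf q_j\|$. Domination gives $b\le rb'$.

It suffices to prove the first inequality of (1). Indeed, it gives $b\le\sqrt r\,\delta_da$, and then, for $v\in K_i$,

$$\|\partial_v^t\mathbf q\|\le\sqrt r\,\|\partial_v^{t-1}\mathbf q_i\|\le\sqrt r\,\Delta^{t-1}b\le\Delta^ta.$$

The first inequality is immediate if $\sqrt r\,b\le\delta a$. Assume therefore that $a<\sqrt r\,b/\delta$. In particular, $b>0$.

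Orient each $e\in\mathcal B_j$ so that flipping its bit moves $Z$ to $Z+e$. The angle condition gives a scalar $c_e$ with

$$\|\mathbf u(Z+e)-(1+c_e)\mathbf u\|\le2\delta^4|1+c_e|(a+b)\le|1+c_e|\,\Delta^2b.$$

Flatness gives $\|\mathbf q_i(Z+e)-\mathbf q_i\|\le2\Delta b$, so $|c_e|\le1$. Flatness also bounds the remainders after the linear Taylor terms along $e$. The bound is $\Delta^2b$ for $\mathbf q_i$. It is $\Delta b'$ for $\mathbf q$, because $\partial_e\mathbf q$ is, up to sign, a component of $\mathbf q_j$. Hence

$$\|\partial_e\mathbf q_i-c_e\mathbf q_i\|\le3\Delta^2b,\qquad\|\partial_e\mathbf q-c_e\mathbf q\|\le2\Delta b'.\tag{2}$$

The first bound gives $|c_e|\le\delta_{d-1}+3\Delta^2\le3\delta$. The second then gives $b'\le\sqrt r(3\delta a+2\Delta b')$, so $b'\le6\sqrt r\,\delta a$.

Write $v\in K_i$ as $\sum_{e\in\mathcal B_j}\lambda_ee$ with $|\lambda_e|\le1$, and put $c_v=\sum_e\lambda_ec_e$. Taking this combination in (2) yields first $|c_v|\le\delta_{d-1}+3r\Delta^2$ and then

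$$\|\partial_v\mathbf q\|\le|c_v|a+2r\Delta b'\le(\delta_{d-1}+9r\Delta^2)a\le\delta_da.$$

This proves the claim.

**Induction on the degree.** For an integer $T$ chosen below, let $i_d=1+(H-d)(H+1)T$ and $M=i_0$. Let $f_d$ be the supremum, over all polynomial maps of degree at most $d$, of the probability of not being $(i_d,d)$-flat at $Z$. Then $f_0=0$.

Given $\mathbf q$ of degree at most $d\ge1$, split $\{i_d+1,\dots,i_{d-1}\}$ into $H+1$ consecutive runs of length $T$. We choose $j_0<\dots<j_H$ successively, one from each run. To choose $j_s$, apply Lemma 1 to each map $(\mathbf q,\mathbf q_{j_l})$ with $l<s$. Use the at most $rT$ bits of the current run as variables, and average over the other bits. For some list $\mathcal B_{j_s}$ in the run, the expected squared sines, summed over these maps and the entries of the list, total at most $CH^2\sqrt{r/T}$.

By Markov's inequality, the angle condition holds for all pairs $j_l<j_s$ except with probability

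$$\zeta=CH^3\delta^{-8}\sqrt{r/T}.$$

If it holds and $\mathbf q$ is not $(i_d,d)$-flat, the claim shows that at least $H$ of the $H+1$ maps $\mathbf q_{j_s}$ are not $(i_{d-1},d-1)$-flat. Another use of Markov's inequality gives

$$f_d\le(1+1/H)f_{d-1}+\zeta.$$

Thus $f_H\le3H\zeta$, which is at most $\varepsilon$ for some $T\le(2Hr/\varepsilon)^{O(1)}$. Since $i_H=1$ and $\Delta\le\varepsilon$, the lemma follows. ∎

**Proof of Theorem 3.** Let $r=2H$. For each position $p$, collect its slopes in the $N_h$ and $D_h$ into a vector $v_p\in\mathbb R^r$. There is a polynomial $P$ of degree at most $H$ such that

$$S(x)\prod_hD_h(x)=P\Bigl(\sum_px_pv_p\Bigr)\qquad\text{on }[0,1]^{kn}.$$

Take $\varepsilon=1/(2k(m+1)^k)$ and $M$ from Lemma 2. Choose $C_k$ so that $rM+m\le(2Hm)^{C_k}$.

A *swap* is a pair $(p,p')$ of distinct positions in one block, with vector $v_p-v_{p'}$. Select $\mathcal B_M,\mathcal B_{M-1},\dots,\mathcal B_1$ in that order. At each step, consider families of disjoint swaps on unused positions whose vectors are linearly independent. Take one of maximum size and, subject to that, of maximum parallelepiped volume.

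This family dominates the vector of every swap on the positions that remain unused. Such a vector lies in its span by maximality of size. A coefficient of magnitude above one would allow an exchange that increases the volume. So the lists satisfy the hypothesis of Lemma 2.

Choose a set $J_i$ of $m$ unused positions in each block. Put exactly one 1 in each selected swap, using the bit $y_e$ to decide where. Fix the remaining bits outside $J_i$ so that block $i$ has weight $t_i$ outside $J_i$. All of this is possible because $\min(t_i,n-t_i)\ge rM+m$.

For each $s\in\{0,\dots,m\}^k$, choose a Boolean assignment with weight $s_i$ on $J_i$. The resulting value of $P$ has the form $q_s(Z)$, where $q_s$ is a translate of $P$. It has sign $\Phi(t+s)$ for every $y$. By a union bound, some $y$ satisfies the conclusion of Lemma 2 for all $q_s$. Fix this $y$.

Replacing every bit in $J_i$ by $s_i/m$ moves the argument of $P$ by

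$$v=\sum_i\ \sum_{p\in J_i:\,x_p=1}\ \frac1m\sum_{p'\in J_i}(v_{p'}-v_p).$$

By convexity, $v/(km)$ is dominated by every list. Hence

$$|q_s(Z+v)-q_s(Z)|\le(e^{km\varepsilon}-1)|q_s(Z)|<|q_s(Z)|,$$

and the sign is unchanged. The averaged point depends affinely on $s$ and lies in $[0,1]^{kn}$ for all $s\in[0,m]^k$. Restricting $S$ to these points gives the required score. ∎

### C.3 Averaging over a Simplex

We now begin the proof of Theorem 4. Reflect coordinates so that $\sigma=(1,\dots,1)$. We may assume $1\le H\le L^k$. "With high probability" means with probability $1-o(1)$ as $L\to\infty$, uniformly in the score.

Normalize the score as

$$S(z)=S(0)+\sum_{h=1}^H\frac{\langle b_h,z\rangle}{1-\langle a_h,z\rangle}.$$

Positivity of the denominators gives $\|a_h\|_1<1$. For polynomials $Q(\xi)$ in $k$ variables, define

$$\Lambda(Q)=\sum_h\partial_{b_h}Q(a_h),\qquad m_\alpha=\Lambda(\xi^\alpha).$$

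For $\alpha\ne0$, the coefficient of $z^\alpha$ in $S$ is $m_\alpha(|\alpha|-1)!/\alpha!$. On the unit polydisc, put

$$F(z)=\sum_\alpha m_\alpha z^\alpha=\sum_h\Bigl(\sum_i\frac{b_{hi}z_i}{1-a_{hi}z_i}\Bigr)\prod_j\frac1{1-a_{hj}z_j}=\frac{p(z)}{\prod_{h,i}(1-a_{hi}z_i)^2}.\tag{3}$$

Here $p$ is a real polynomial of total degree at most $2kH$, and $p(0)=0$. When all $|z_i|\le e^{-L}$, both the last denominator in (3) and $\prod_h(1-\langle a_h,z\rangle)$ are $1+o(1)$.

For $x>0$, write

$$\beta(x)=\int_0^1t^{x-1}(1-t)^k\,dt=\frac{k!}{x(x+1)\cdots(x+k)}.$$

**Lemma 3 (Averaging preserves signs).** *For large $L$ and every real $z$ with $e^{-2L}\le|z_i|\le e^{-L}$ for all $i$, the integral $\int_0^1F(tz)(1-t)^k\,dt/t$ has sign $g(\operatorname{sgn}z)$.*

*Proof.* Let $w$ be uniform on the simplex $\{w\ge0:\sum_iw_i\le1\}$, and write $wz=(w_1z_1,\dots,w_kz_k)$. Since $\mathbb Ew^\alpha=k!\,\alpha!/(|\alpha|+k)!$,

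$$\mathbb E\,S(wz)-S(0)=\sum_{\alpha\ne0}m_\alpha z^\alpha\beta(|\alpha|)=\int_0^1F(tz)(1-t)^k\frac{dt}t.$$

Let $R(w)=S(wz)\prod_h(1-\langle a_h,wz\rangle)$, a polynomial of degree at most $H$. Let $\mathcal M$ be the maximum of $|R|$ on the simplex. The Markov inequality for convex bodies [18] states that a partial derivative of a polynomial of degree at most $H$ has maximum modulus on the simplex at most $O(H^2)$ times that of the polynomial.

It follows that $|R(w)|\ge\mathcal M/2$ with probability $\Omega(H^{-2k})$. The sign of $S(wz)$ differs from $g(\operatorname{sgn}z)$ with probability $O(e^{-2kL})$. Hence $\mathcal M>0$ and

$$g(\operatorname{sgn}z)\,\mathbb E\,S(wz)=\Omega(H^{-2k})\,\mathcal M.$$

Each orthant of $[-e^{-3L},e^{-3L}]^k$ contains a point where $S$ has the correct sign. As $g$ is nonconstant, $S$ has a zero in this cube. Thus $R(w^*)=0$ for some real $w^*$ with $\|w^*\|_\infty\le e^{-L}$. Taylor expansion at $0$, with the Markov inequality applied repeatedly, gives $|S(0)|=|R(0)|=O(H^2e^{-L})\mathcal M$. This is negligible in comparison. ∎

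In particular, $p$ is not the zero polynomial.

### C.4 Roots in One Variable

Put $D=L^{k+1}$, $\ell=\log^2L$ and $\gamma=1/(2k+1)$. Define

$$\Psi(j)=\phi\Bigl(\frac{j+1}L\Bigr),\qquad\phi(x)=\min\bigl\{\max(x^{1-\gamma},x^{1+\gamma}),\ x\log L\bigr\}.$$

The function $\Psi$ is increasing and at least $1/L$. It also satisfies

$$\Psi(2j)\le4\Psi(j),\qquad|\Psi(j)-\Psi(j')|\le\frac{2\log L}L|j-j'|,\qquad\sum_{0\le j\le D}\frac1{\Psi(j)}=O(L).\tag{4}$$

The first two bounds follow from $\phi'(x)\le2\phi(x)/x\le2\log L$. The last follows from $\int_0^\infty\min(x^{\gamma-1},x^{-\gamma-1})\,dx=2/\gamma$ and $\sum_{j\le D}1/(j+1)=O(\log L)$.

Let $q$ be a nonzero univariate polynomial with leading coefficient $q_*$. Let $\lambda_1\le\lambda_2\le\cdots$ be the logarithms of the moduli of its complex roots, with multiplicity and allowing $-\infty$. Define

$$\nu(u)=\#\{j:\lambda_j<u\},\qquad J(u)=\log|q_*|+\sum_j\max(u,\lambda_j),$$

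$$\kappa(u)=-\sum_j\log\bigl(1-e^{-|u-\lambda_j|}\bigr),\qquad\omega(u)=\sum_j\frac1{e^{|u-\lambda_j|}-1}.$$

Then $J$ is convex and $J'=\nu$ away from the $\lambda_j$. Factoring $q$ gives

$$\bigl|\log|q(\pm e^u)|-J(u)\bigr|\le\kappa(u)\le\omega(u).\tag{5}$$

**Lemma 4 (Typical scales).** *Let $u$ be uniform on an interval of length $L$, and let $\deg q\le D$. The following hold uniformly in $q$ and the interval.*

*(i) With high probability, $\omega(u)\le(\nu(u)+1)/\sqrt L$.*

*(ii) With high probability, $|q(e^{u-\ell})|\le3e^{-\ell\nu(u)/3}|q(e^u)|$.*

*(iii) For $A\ge1$, $\Pr[\kappa(u)>A\Psi(\nu(u))]=O(1/A)+o(1)$.*

*For nonzero $q$ of any degree $d$ and any $B>0$, we also have:*

*(iv) $\Pr\bigl[|e^uq'(e^u)|>B|q(e^u)|\bigr]\le4d^2/B$.*

*Proof.* Let $E$ be the event $\nu(u+\ell)\le2\nu(u-\ell)$. If $E$ fails, then $|u-\lambda_j|\le\ell$ for some $j$ that is a power of two. So $E$ fails with probability $O(\ell\log D/L)=o(1)$. On $E$, every $j$ with $|u-\lambda_j|<\ell$ satisfies $j\le2\nu(u)$. The other roots contribute at most $2De^{-\ell}$ to $\omega$ and to $\kappa$.

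For (i), also discard the values of $u$ within $1/D$ of some $\lambda_j$. They have probability at most $2/L$. On the remaining part of $E$,

$$\frac{\omega(u)}{\nu(u)+1}\le2De^{-\ell}+\sum_j\frac{2/j}{e^{|u-\lambda_j|}-1}.$$

The right side has integral $O(\log^2L)$ over that set. Markov's inequality proves (i).

For (ii), on $E$ we have $J(u)-J(u-\ell)\ge\ell\nu(u)/2$. Apply (5) and (i) at both $u$ and $u-\ell$.

For (iii), on $E$,

$$\frac{\kappa(u)}{\Psi(\nu(u))}\le2DLe^{-\ell}+4\sum_j\frac{-\log(1-e^{-|u-\lambda_j|})}{\Psi(j)}.$$

The function $-\log(1-e^{-|x|})$ is integrable on $\mathbb R$. By (4), the right side has expectation $O(1)$, and Markov's inequality applies.

For (iv), we may assume $d\ge1$ and $2d\le B$. If $u$ is at distance at least $2d/B$ from every $\lambda_j$, then $|e^uq'/q|\le\sum_j(1-e^{-|u-\lambda_j|})^{-1}\le B$. ∎

From now on, $z=(e^{u_1},\dots,e^{u_k})$, where the $u_i$ are independent and uniform on $[-2L,-L]$. Let $\nu_i$ be the number of roots of modulus less than $z_i$ of $p$ as a polynomial in its $i$th variable, with the other variables fixed at $z$. These univariate polynomials are almost surely nonzero.

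**Lemma 5 (Signs of the numerator).** *For each $b\in\{\pm1\}^k$, with high probability $\operatorname{sgn}p(bz)=g(b)$.*

*Proof.* Put $q(t)=p(t\,bz)$, which is nonzero by Lemma 3. Let $\nu$ and $\omega$ be its parameters at $t=1$. Since $p(0)=0$, we have $\nu\ge1$.

Each line in direction $(1,\dots,1)$ meets $[-2L,-L]^k$ in a parameter interval of length at most $L$. The lines that meet this cube have $(k-1)$-dimensional measure $O(L^{k-1})$. Applying Lemma 4(i) on each line shows that, with high probability, $\omega\le2\nu/\sqrt L$.

Set $t_0=L^{-1/4}$. The ratio $q(t)/(t^\nu q(1))$ is a product with one factor for each root $\rho$. The factor is

$$1+\frac{\rho}{1-\rho}\Bigl(1-\frac1t\Bigr)\quad\text{if }|\rho|<1,\qquad\quad1+\frac{1-t}{\rho-1}\quad\text{if }|\rho|>1.$$

For complex $t$ with $t_0\le|t|\le1$, it follows that

$$\Bigl|\frac{q(t)}{t^\nu q(1)}-1\Bigr|\le\exp(2t_0\nu|1-t|)-1.$$

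For real $t\in[t_0,1]$, the right side is at most $t^{-2t_0\nu}-1$. On the circle $|t|=t_0$, we get $|q(t)/q(1)|\le(2t_0)^\nu$. The Schwarz lemma then gives $|q(t)/q(1)|\le(t/t_0)(2t_0)^\nu$ on $[0,t_0]$. Therefore

$$\int_0^1\Bigl|\frac{q(t)}{q(1)}-t^\nu\Bigr|(1-t)^k\frac{dt}t\le2(2t_0)^\nu+\beta\bigl((1-2t_0)\nu\bigr)-\beta(\nu)=o(\beta(\nu)),$$

uniformly in $\nu\ge1$. By (3), the integral of Lemma 3 at $bz$ equals $(1+o(1))\beta(\nu)\,p(bz)$. ∎

### C.5 Root Counts Multiply

**Lemma 6.** *With high probability, $\prod_i(\nu_i+1)\le2(18k)^kH$.*

*Proof.* **A recurrence.** Consider integer vectors $d\in[0,D]^k$ with $\prod_i(d_i+1)>2H$. For each one, fix a nonzero polynomial $Q_d$, of degree at most $d_i$ in variable $i$, such that

$$Q_d(a_h)=\partial_{b_h}Q_d(a_h)=0\qquad(h=1,\dots,H).$$

It exists because there are only $2H$ linear conditions. The product rule gives $\Lambda(\xi^\alpha Q_d)=0$ for all $\alpha\ge0$.

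Put $R_d(x)=x^dQ_d(1/x_1,\dots,1/x_k)$ and $W_d=R_dF$. The coefficient of $x^{d+\alpha}$ in $W_d$ is $\Lambda(\xi^\alpha Q_d)$. Thus

$$\partial^dW_d=0.\tag{6}$$

**Estimates at $2^k$ points.** For $I\subseteq[k]$, let $z^I$ be $z$ with the coordinates in $I$ multiplied by $e^{-\ell}$.

The derivatives $\partial^\alpha R_d$ and $\partial^\alpha W_d$ with $\alpha\le d$ form a family of $L^{O(1)}$ rational functions of degree $L^{O(1)}$. Apply Lemma 4(iv), in each variable and at each $z^I$, to the numerator and denominator of every nonzero member. A union bound gives $B=L^{O(1)}$ such that, with high probability,

$$|x^\alpha\partial^\alpha U(x)|\le B^{|\alpha|}|U(x)|\tag{7}$$

simultaneously for all $d$, all $\alpha\le d$, both $U\in\{R_d,W_d\}$ and all $x=z^I$.

For nonempty $I$, put $\nu_I=\max_{i\in I}\nu_i$. With high probability, Lemma 4(ii) holds for $p$ on every step from a point $z^{I'}$ to a point $z^{I'\cup\{i\}}$. Move from $z$ to $z^I$, starting with a coordinate that attains $\nu_I$. This gives

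$$|F(z^I)|\le2\cdot3^ke^{-\ell\nu_I/3}|F(z)|.\tag{8}$$

Almost surely, all $W_d(z)$ are nonzero.

**The contradiction.** Fix such a $z$ satisfying (7) and (8), and set $d_i=\lfloor\nu_i/(18k)\rfloor$. Suppose $\prod_i(d_i+1)>2H$, and let $I_0=\{i:d_i\ge1\}$. For $i\in I_0$, let $T_i$ take the Taylor polynomial of degree less than $d_i$ in variable $i$ about $e^{-\ell}z_i$. By (6) and the integral form of the remainder,

$$\Bigl(\prod_{i\in I_0}(1-T_i)\Bigr)W_d(z)=0.\tag{9}$$

Let $I\subseteq I_0$ be nonempty, and write $d(I)=\sum_{i\in I}d_i$. Use (7) for $W_d$ at $z^I$ and for $R_d$ at $z$. Since $1+B\le e^\ell$ for large $L$,

$$\Bigl|\Bigl(\prod_{i\in I}T_i\Bigr)W_d(z)\Bigr|\le e^{2\ell d(I)}|W_d(z^I)|,\qquad|R_d(z^I)|\le e^{\ell d(I)}|R_d(z)|.$$

We have $3d(I)\le\nu_I/6$ and $\nu_I\ge1$. By (8), the term of (9) indexed by $I$ has magnitude at most

$$2\cdot3^ke^{-\ell\nu_I/6}|W_d(z)|=o(|W_d(z)|).$$

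These terms cannot cancel the term $W_d(z)$, which contradicts (9). Hence $\prod_i(d_i+1)\le2H$. Finally, $\nu_i+1\le18k(d_i+1)$. ∎

### C.6 Interacting Coordinates Need Many Roots

**Lemma 7.** *For each edge $ij$ of $\Gamma_\sigma(g)$ and each fixed $A\ge1$,*

$$\Pr\bigl[\Psi(\nu_i)\Psi(\nu_j)\le A^{-2}\bigr]=O(1/A)+o(1).$$

*Proof.* Call the edge $12$. By symmetry, it suffices to bound the probability of the event

$$\mathcal E:\qquad\Psi(\nu_1)\le\Psi(\nu_2)\quad\text{and}\quad\Psi(\nu_1)\Psi(\nu_2)\le A^{-2}.$$

Let $\nu^\pm,J^\pm,\kappa^\pm$ be the functions of $u=u_1$ associated with the polynomials $p(\,\cdot\,,\pm z_2,z_3,\dots,z_k)$. Put $Y=J^--J^+$. Then $\nu^+=\nu_1$ and $Y'=\nu^--\nu^+$.

For a real polynomial $q$, the product $q(e^u)q(-e^u)$, when nonzero, has sign $(-1)^{\nu(u)}$, because nonreal roots come in conjugate pairs. By Lemma 5 and the definition of an edge, the four values $p(\pm z_1,\pm z_2,z_3,\dots,z_k)$ have negative product with high probability. In that case $Y'(u)$ is odd, so

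$$|Y'(u)|\ge1.\tag{10}$$

Let $\kappa_2$ be the parameter $\kappa$ of $p$ in its second variable at $z$. By (5), negating $z_2$ changes $\log|p|$ by at most $2\kappa_2$. Using (5) again in the first variable gives $|Y(u)|\le\kappa^++\kappa^-+2\kappa_2$.

Apply Lemma 4(iii) to these three parameters, and compare $\Psi(\nu^-)$ with $\Psi(\nu^+)$ by (4). Outside an event of probability $O(1/A)+o(1)$, the event $\mathcal E$ implies

$$|Y(u)|\le4A\Psi(\nu_2)+\mu|Y'(u)|\le\frac4{A\Psi(\nu_1)}+\mu|Y'(u)|,\qquad\mu=\frac{2A\log L}L.\tag{11}$$

Fix $z_2,\dots,z_k$. We bound the length of the set of $u$ satisfying $\mathcal E$, (10) and (11). Consider the interval on which $\nu^+(u)=j$, and put $r_j=4/(A\Psi(j))$. If $\mathcal E$ occurs on it, then $\Psi(j)\le1/A$, so $r_j\ge4$.

On this interval $J^+$ is affine, so $Y$ is convex. The part where $Y'\ne0$ therefore splits into at most four intervals on which $|Y|$ is monotone. On each of them there are two cases.

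- The points with $|Y|\le2r_j$ have total length at most $2r_j$, by (10).
- At the other points satisfying (11), we have $2r_j<|Y|\le2\mu|Y'|\le2\mu D$. There $\log|Y|$ changes at rate at least $1/(2\mu)$ and stays in a range of length $O(\log L)$. These points have total length $O(\mu\log L)=o(1)$.

For large $L$, the interval thus contributes length at most $12r_j$. By (4), $\sum_j12r_j=O(L/A)$. Dividing by $L$ and averaging over $z_2,\dots,z_k$ proves the lemma. ∎

### C.7 Completing the Lower Bounds

**Proof of Theorem 4.** Take $A$ to be a sufficiently large constant. By Lemmas 6 and 7, for large $L$ some $z$ satisfies

$$\prod_i(\nu_i+1)=O(H),\qquad\Psi(\nu_i)\Psi(\nu_j)\ge A^{-2}\ \text{ on every edge }ij.\tag{12}$$

Since $\Psi(\nu)\le(\nu+1)(\log L)/L$, every edge has

$$(\nu_i+1)(\nu_j+1)\ge X:=\Bigl(\frac L{A\log L}\Bigr)^2.$$

The numbers $\log(\nu_i+1)/\log X$ therefore form a fractional vertex cover. Hence $\prod_i(\nu_i+1)\ge X^{\tau^*(\Gamma_\sigma(g))}$, which proves the first bound.

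Now suppose the graph is expanding. Put $y_i=\log(A^2(\nu_i+1)/L)$ and $\psi(y)=y+\gamma|y|$. We have $\log\phi(x)\le\psi(\log x)$, and $\psi$ has slope at least $\frac12$. So (12) gives $\psi(y_i)+\psi(y_j)\ge0$ on every edge.

For $t>0$, the set $I_t=\{i:y_i<-t\}$ is therefore independent. Each of its neighbors satisfies

$$y_j>\frac{1-\gamma}{1+\gamma}\,t=\frac k{k+1}\,t.$$

By expansion, it has at least $\frac{k+1}k|I_t|$ neighbors. Consequently,

$$\sum_i\max(y_i,0)=\frac k{k+1}\int_0^\infty\#\Bigl\{j:y_j>\frac{kt}{k+1}\Bigr\}\,dt\ge\int_0^\infty|I_t|\,dt=\sum_i\max(-y_i,0).$$

Thus $\sum_iy_i\ge0$, that is, $\prod_i(\nu_i+1)\ge(L/A^2)^k$. By (12), $H=\Omega(L^k)$. ∎

**Proof of Theorem 2(b) and (c).** Let $H=H^*(g\circ\mathrm{MAJ}_n)\ge1$. We may assume $H\le\log^kn$, since otherwise both lower bounds hold. Apply Theorem 3 with an odd $m=\Theta(n^{1/(2C_k)})$ and $t_i=\lfloor n/2\rfloor-(m-1)/2$. We obtain an $H$-term score on $[0,m]^k$ whose sign at each integer point is

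$$g\bigl(\operatorname{sgn}(s_1-m/2),\dots,\operatorname{sgn}(s_k-m/2)\bigr).$$

Choose $s$ uniformly from $[0,m]^k$ and round each coordinate to the nearest integer. Almost surely, this leaves the displayed value unchanged. Now restore the coordinates one at a time.

Suppose the sign of the score first changes when coordinate $i$ is restored. After clearing denominators, the score on the corresponding line is a nonzero polynomial of degree at most $H$ with a root within $\frac12$ of $s_i$. The line does not depend on $s_i$, so this has probability at most $H/m$. The score therefore has the correct sign outside a fraction $kH/m$ of the box.

Rescale the box to $[-1,1]^k$. The exceptional set has volume $n^{-\Omega(1)}$, so Theorem 4 applies with $L=\Theta(\log n)$ and gives both lower bounds. Together with Appendix C.1, this completes the proofs of Theorems 2 and 1. ∎
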